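\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\D{\mathbb D}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\HH{\mathbb H}
\newcommand\PL{\mathcal{PL}}
\newcommand\cP{\mathcal P}

\begin{document}

\title{Generic PL functions and the limits of the hyperbolic volume bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Calegari bounds the number of terms in a simplicial representation of a PL function
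$f:\R^d\to\R$ from below using the largest hyperbolic volume $V(f)$ that its graph
can be made to enclose. Generic functions on $n$ simplices need order $n$ terms. We show that
the bound has the right order for all of them if and only if $d\le 2$. For $d=4$ we find
the worst case up to logarithms: $V(f)$ is always at least a constant times $n^{3/4}$, and is
$n^{3/4+o(1)}$ for certain concave functions.
\end{abstract}

\maketitle

\section{Introduction}

This note asks how much of the complexity of a piecewise linear function is visible to
hyperbolic geometry. Calegari \cite{Calegari} writes every compactly supported PL function on
a mesh of $n$ simplices in $\R^d$ as a signed sum of at most $2n$ simplex functions. He also shows
that a simplicial representation has at least $V(f)/v_{d+1}$ terms, where $V(f)$ is a
supremum of hyperbolic volumes and $v_{d+1}$ is the volume of the regular ideal simplex.
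For a {\em generic} function (Definition~\ref{def:generic}) the true number of terms has
order $n$. Here and below, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only
on $d$ unless we say otherwise. We prove that
\begin{enumerate}
\item every generic $f$ has $V(f)\gtrsim n^{\frac12+\frac1{2\lceil d/2\rceil}}$
(Theorem~\ref{thm:lower});
\item for $d=3$ there are generic $f$ with $V(f)\le n^{6/7+o(1)}$
(Theorem~\ref{thm:three}); and
\item for each $d\ge4$ there are generic $f$, concave on their supports, with
$V(f)\le n^{3/4+o(1)}$ (Theorem~\ref{thm:four}).
\end{enumerate}
So the method loses only a constant factor for $d\le2$, and can lose a power of $n$ for every
$d\ge3$. For $d=4$ the exponents in (1) and (3) {\em agree}. For $d=3$ and $d\ge5$ we do
not determine the exponent.

The method is due to Sleator--Tarjan--Thurston \cite{STT}, who got sharp results from it for
certain $2$-spheres; see \cite{DEW} for later developments, and Smith \cite{Smith} for
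cubes of high dimension. The closest earlier limitation we know is the theorem of
Benjamini--Eldan \cite{BE} that the convex hull of $v$ points in $\HH^{d+1}$ has volume $O(v)$.
This does not bound $V$, which counts volume with multiplicity. For instance the join of two
$3j$-gons has $6j$ vertices and maps with degree $j^2$ onto the join of two $3$-gons, so its
$V$ is proportional to its number of facets (see \cite{Ryabichev} for maps of large degree from
spheres with few vertices). We need the opposite behavior: spheres whose facets nearly cancel
{\em wherever} the vertices are put. We first show that hyperbolic space offers at most a
factor $\log^2n$ over a Euclidean cube. We then build spheres mostly out of joins of paths,
chosen so that few of the paths can enclose large signed area at the same time.

\section{Hyperbolic and Euclidean volume}

As in \cite{Calegari}, $\PL(d,n)$ denotes the compactly supported PL functions on $\R^d$ with a
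mesh of at most $n$ simplices. If $\Delta\subset\R^{d+1}$ is a simplex with no vertical facet,
the {\em simplex function} $\tau(\Delta)$ records the lengths of the vertical chords of $\Delta$.

\begin{definition}[Generic function]\label{def:generic}
Call $f\in\PL(d,n)$ {\em generic} if its support is a simplex $P$, it is positive inside $P$,
and it has a mesh of exactly $n$ simplices such that no $d+1$ vertices lie in a hyperplane and
$f$ bends along every $(d-1)$-face.
\end{definition}

For such $f$ the union of $P$ and the graph of $f|P$ is a simplicial $d$-sphere $S$ with $n+1$
facets. The function bends along $(d+1)(n+1)/2$ distinct hyperplanes, while a simplex function
bends along at most $\binom{d+2}2$. Thus {\em any} identity $f=\sum\pm\tau(\Delta_i)$ has at
least $(n+1)/(d+2)$ terms.

Let $S$ be any oriented simplicial $d$-sphere. A placement of its vertices in $\HH^{d+1}$
extends to a map that is totally geodesic on each facet. Let $V(S)$ be the supremum of the
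algebraic volumes enclosed by these maps, and put $V(f)=V(S)$ for the sphere above.
By continuity one may restrict to maps that are nondegenerate on each facet, which is how we
read the word `immersion' in \cite{Calegari}. A stricter reading could only decrease $V$,
so would not affect our examples.

\begin{definition}[Euclidean norm of a chain]
For a simplicial $e$-chain $A=\sum\pm[x_0,\dots,x_e]$ and real functions $u_0,\dots,u_e$ on
its vertices, put
$$A(u_0,\dots,u_e)=\sum\pm\det\bigl(u_i(x_j)\bigr),\qquad
\|A\|=\max_{|u_i|\le1}|A(u_0,\dots,u_e)|.$$
\end{definition}

We identify $S$ with its fundamental cycle. Then $S(u_0,\dots,u_d)/(d+1)!$ is the Euclidean
algebraic volume enclosed by the map $(u_0,\dots,u_d)$. Laplace expansion gives a formula for joins:
\begin{equation}\label{eq:join}
(A*B)(u_0,\dots,u_d)=\sum_{|I|=\dim A+1}\pm A\bigl((u_i)_{i\in I}\bigr)\,B\bigl((u_i)_{i\notin I}\bigr).
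\end{equation}

For a finite set $U$, the {\em projective norm} $\|\cdot\|_\pi$ on functions $U^r\to\C$ has as its unit
ball the convex hull of the products $u_1(x_1)\cdots u_r(x_r)$ with $|u_i|\le1$. It does not
increase under restriction, extension by zero, pullback by a map of sets, or freezing a variable.
If $\Phi$ is an alternating function of $d+1$ vertices of $S$, its sum $\Phi(S)$ over the
oriented facets satisfies
\begin{equation}\label{eq:duality}
|\Phi(S)|\lesssim\|\Phi\|_\pi\|S\|,
\end{equation}
as one sees by antisymmetrizing each product and separating real and imaginary parts.

\begin{lemma}[Blocks and trees]\label{lem:tree}
\hfill
\begin{enumerate}
\item If $U_t\subset U$ are disjoint and $\Phi_t$ is supported on $U_t^r$, then
$\|\sum\Phi_t\|_\pi\le\max\|\Phi_t\|_\pi$.
\item Take a rooted tree with $v$ leaves, and identify each node with the set of leaves below it.
For each internal node $\nu$ let $\Phi_\nu$ be an alternating function of $d+1$ leaves, supported on
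$\nu^{d+1}$, which depends only on the children of $\nu$ that contain its arguments. If
$\|\Phi_\nu\|_\pi\le1$ for all $\nu$, then $\|\sum\Phi_\nu\|_\pi\le(d+2)\log_2v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Normalize the maximum to be $1$, and write each $\Phi_t$ as the expectation of a random
product $\prod_iu_{i,t}(x_i)$ with $|u_{i,t}|\le 1_{U_t}$. Independently for each $t$, choose signs
$\epsilon_{1,t},\dots,\epsilon_{r,t}$ uniformly subject to their product being $1$. With
$u_i=\sum_t\epsilon_{i,t}u_{i,t}$ we have $\sum\Phi_t=\E\prod u_i(x_i)$.

(2) We show by induction that the restriction of $\Phi=\sum\Phi_\nu$ to a set $U$ of leaves has
norm at most $(d+2)\log_2|U|$. It is zero if $|U|=1$. Otherwise take a lowest node $\nu$
containing more than half of $U$. The children of $\nu$ and the complement of $\nu$ cut $U$
into blocks of size at most $|U|/2$. By (1), the part of $\Phi$ on tuples lying in a single
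block has norm at most $(d+2)(\log_2|U|-1)$. Since $\Phi_\mu$ vanishes when two arguments lie
in the same child of $\mu$, the rest of $\Phi$ is
$$\Phi_\nu+\sum_{i=0}^d1_\nu(x_i)\sum_{\mu\supsetneq\nu}\Phi_\mu .$$
In the $i$th summand we may freeze $x_i$ at one leaf of $\nu$ inside $\Phi_\mu$. The other
arguments must then lie in $\mu$ but outside the child of $\mu$ containing $\nu$. These sets are
disjoint for different $\mu$, so by (1) the summand has norm at most $1$.
\end{proof}

\begin{theorem}\label{thm:compare}
If $S$ is a simplicial $d$-sphere with $m$ facets, then
$$\|S\|\lesssim V(S)\lesssim\|S\|\log^2m.$$
\end{theorem}
\begin{proof}
Fix a simplex $\Delta\supset[-1,1]^{d+1}$. Given $|u_i|\le1$, send each vertex $x$ of $S$
independently to a random vertex of $\Delta$ with mean $(u_0(x),\dots,u_d(x))$. This defines a simplicial map
$S\to\partial\Delta$. By multilinearity its expected degree is a fixed multiple of $S(u_0,\dots,u_d)$.
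So some such map has degree $\gtrsim\|S\|$. Replacing $\Delta$ by a fixed hyperbolic simplex proves the
first inequality.

For the second, place the $v\le(d+1)m$ vertices at distinct points $x=(z,t)$ of the upper half-space
$\R^d\times(0,\infty)$. All distances below are Euclidean. The enclosed volume is $\phi(S)$, where
$\phi(x_0,\dots,x_d)$ is the signed hyperbolic volume of the simplex $[\infty,x_0,\dots,x_d]$.
We split $\phi$ into scales, bound each scale, and then add the scales along a tree.

\smallskip\noindent{\em Splitting into scales.}
Up to a similarity, $\kappa(x)=(z,1)/(1+|x|^2)$ is the map to the Klein model centered at $(0,1)$, and
$\kappa(\infty)=0$. The pullback of Lebesgue measure under $x\mapsto\kappa((x-y)/h)$, for $y\in\R^d$ and
$h>0$, has a density with respect to hyperbolic volume. This density is a fixed integrable function of the
hyperbolic distance from $x$ to $(y,h)$, so its integral against $dy\,dh/h^{d+1}$ is independent of $x$. Hence
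\begin{gather*}
\phi(x_0,\dots,x_d)=c_d\int_0^\infty\psi(x_0/h,\dots,x_d/h)\,\frac{dh}h,\\
\psi(x_0,\dots,x_d)=\int_{\R^d}\det\bigl(\kappa(x_0-y),\dots,\kappa(x_d-y)\bigr)\,dy .
\end{gather*}
Both $|\kappa(x)|$ and $|\nabla\kappa(x)|$ are $O((1+|x|)^{-1})$, so H\"older's inequality shows that
$\psi$ is $O(1)$-Lipschitz. If $\rho$ is the distance between any two of its arguments, then
\begin{equation}\label{eq:decay}
|\psi|\lesssim\min(\rho,\rho^{-1/2}).
\end{equation}
The first bound holds since $\psi$ is alternating. For the second, note that each $y$ is at least
$\rho/2$ from one of the two arguments. After extracting $\rho^{-1/2}$ from that factor, the total decay
exponent is $d+\frac12>d$ and H\"older's inequality still applies.

\smallskip\noindent{\em One scale.}
We claim $\|\psi\|_\pi\lesssim1$ on every finite set. Substitute
$$\kappa(x)=\int_0^\infty e^{-s}\,e^{-st^2}\,(z,1)e^{-s|z|^2}\,ds$$
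and expand the determinant. We get $(d+1)!$ integrals, against $\prod e^{-s_i}ds_i$, of functions
$$\pm\prod_ie^{-s_it_i^2}\int\prod_ig_i(z_i-y)\,dy
=\pm c\int_{\xi_0+\dots+\xi_d=0}\prod_i\hat g_i(\xi_i)\,e^{-s_it_i^2+\sqrt{-1}\,\xi_i\cdot z_i},$$
where $g_i(z)$ is $e^{-s_i|z|^2}$ times either $1$ or a coordinate of $z$. The projective norm of this
function is $\lesssim(|\hat g_0|*\dots*|\hat g_d|)(0)$, which by Young's inequality is at most
$\prod\|\hat g_i\|_{(d+1)/d}$. By scaling, the $i$th factor is a constant times $s_i^{-a}$ with
$0<a\le\frac12+\frac d{2(d+1)}<1$. This is integrable against $e^{-s_i}ds_i$, proving the claim.

\smallskip\noindent{\em All scales.}
Put $N=m^4$, and let $\phi_j$ be the part of $\phi$ coming from $N^j\le h<N^{j+1}$. It is
$O(N^{-j})$-Lipschitz, and $\|\phi_j\|_\pi\lesssim\log m$. Join two vertices if their distance is at most $N^j$,
and let $\cP_j$ be the partition into components. Its classes have diameter at most $vN^j$. Choose a
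representative of each class. On a tuple contained in one class of $\cP_{j+2}$, define $\phi'_j$ by
replacing each argument by its $\cP_{j-1}$-representative and applying $\phi_j$. On other tuples put $\phi_j'=0$.

By the Lipschitz bound and \eqref{eq:decay}, $|\phi_j-\phi'_j|\lesssim v/N+N^{-1/2}$. We use this for the at most
$3v$ indices with $\cP_{j-1}\ne\cP_{j+2}$. For every other index $\phi'_j=0$, and $\rho=|x_0-x_1|$ satisfies
$\rho\le vN^{j-1}$ or $\rho>N^{j+2}$. Since $|\phi_j|\lesssim\min(\rho N^{-j},(N^{j+1}/\rho)^{1/2})$,
these indices contribute $O(v/N+N^{-1/2})$ in total. Therefore $|\phi-\sum\phi'_j|\lesssim1/m$.

Now fix $j$ modulo $3$. The classes of the partitions $\cP_{j-1}$ form a rooted tree, and the restrictions
of $\phi'_j$ to the classes in $\cP_{j+2}\setminus\cP_{j-1}$ are as in Lemma~\ref{lem:tree}(2), up to a factor
$O(\log m)$. On the other classes $\phi'_j$ vanishes. So $\|\sum_j\phi'_j\|_\pi\lesssim\log^2m$, and
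\eqref{eq:duality} gives $|\phi(S)|\lesssim\|S\|\log^2m+1$. Finally $\|S\|\ge1$.
\end{proof}

\section{A lower bound}

The following observation is essentially Kalai's deduction of the Gr\"unbaum--Kalai--Sarkaria inequality
from the Lefschetz property; see \cite{Adiprasito}.

\begin{lemma}\label{lem:sparse}
Let $k=\lceil d/2\rceil$. Any $s$ vertices of a simplicial $d$-sphere span $O(s^k)$ facets.
\end{lemma}
\begin{proof}
We use the Lefschetz theorem for spheres \cite{Adiprasito,PP,KX}, in the form proved in \cite{PP,KX}.
Over a suitable field of characteristic $2$, the face ring of a simplicial $d$-sphere has a quotient $A$ by $d+1$
linear forms, and a further linear form $\ell$, such that $\ell:A_j\to A_{j+1}$ is onto for all $j\ge k$.
The face ring $R$ of the subcomplex induced on our $s$ vertices is a quotient of that of the sphere. Hence
$\dim R_{j+1}\le(d+2)\dim R_j$ for $j\ge k$. The number of facets spanned is at most
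$\dim R_{d+1}\lesssim\dim R_k\le s^k$.
\end{proof}

The next argument is Littlewood's proof of his $4/3$ inequality, as adapted to sparse supports in Blei's
theory of combinatorial dimension \cite{Blei}.

\begin{theorem}\label{thm:lower}
Let $k=\lceil d/2\rceil$. A simplicial $d$-sphere $S$ with $m$ facets has $V(S)\gtrsim m^{\frac12+\frac1{2k}}$.
Hence every generic $f\in\PL(d,n)$ has $V(f)\gtrsim n^{\frac12+\frac1{2k}}$.
\end{theorem}
\begin{proof}
Let $m_x$ be the number of facets at a vertex $x$. Let $u_1,\dots,u_d$ take independent random values $\pm1$, and
let $u_0(x)$ be the sign of $S(1_x,u_1,\dots,u_d)$. This is a $d$-linear form with $d!\,m_x$ coefficients
$\pm1$, so the multilinear Khintchine inequality gives
$$\|S\|\ge\sum_x\E|S(1_x,u_1,\dots,u_d)|\gtrsim\sum_x\sqrt{m_x}.$$
By Lemma~\ref{lem:sparse} there is a real $s\asymp m^{1/k}$ such that any set of at most $s$ vertices spans at most
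$m/2$ facets. At most $s$ vertices have $m_x>(d+1)m/s$. The others therefore have $\sum m_x\ge m/2$, and so
$\sum\sqrt{m_x}\gtrsim\sqrt{ms}$. Apply Theorem~\ref{thm:compare}.
\end{proof}

\section{Dimension three}

Both of our constructions use the following combination of standard inequalities.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $N_i$ be finitely many independent bounded random $a\times b$ matrices, and put
$\sigma^2=\max(\|\sum N_iN_i^T\|_{\rm op},\|\sum N_i^TN_i\|_{\rm op})$. Let $c$ and $u$ range over fixed sets of vectors of
Euclidean length at most $\alpha$ and $\beta$ respectively. Then
$$\E\sup_{c,u}\sum_i|\langle c,N_iu\rangle|\lesssim\sup_{c,u}\sum_i\E|\langle c,N_iu\rangle|
+\alpha\beta\sqrt{\log(a+b)}\;\E\sigma .$$
\end{lemma}
\begin{proof}
Let $\epsilon_i$ be independent random signs. By symmetrization and contraction
\cite[Lemma 6.3 and Theorem 4.12]{LT}, the left side exceeds the first term on the right by
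$O(\alpha\beta\,\E\|\sum\epsilon_iN_i\|_{\rm op})$. Given the $N_i$, the matrix Khintchine inequality
\cite[Theorem 4.1.1]{Tropp} says that $\E\|\sum\epsilon_iN_i\|_{\rm op}\le\sigma\sqrt{2\log(a+b)}$.
\end{proof}

Let $K$ be large, let $R=4K$, and take vertices $x_0,\dots,x_K$ and $y_0,\dots,y_R$. Choose $\lambda\in(1,2)$ and
$\mu\in(0,K)$ uniformly and independently, and put $j_i=\lceil\lambda i+\mu\rceil$. Almost surely
\begin{equation}\label{eq:interlace}
\lambda i+\mu<j_i<\lambda(i+1)+\mu\quad(0\le i<K),\qquad\lambda(K+1)+\mu<R .
\end{equation}
The {\em random zigzag} $A$ is the closed path
$x_0,y_{j_0},x_1,y_{j_1},\dots,y_{j_{K-1}},x_K,y_R,x_0$.

\begin{lemma}\label{lem:zigzag}
For fixed $|u|,|w|\le1$ we have $\E A(u,w)^2\lesssim K$.
\end{lemma}
\begin{proof}
Put $g_i(t)=u(x_i)w(y_{\lceil t\rceil})-w(x_i)u(y_{\lceil t\rceil})$ for $0<t\le R$, and $g_i=0$ elsewhere.
Then $A(u,w)=H(\lambda,\mu)+O(1)$, where
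$$H(\lambda,\mu)=\sum_{i=1}^{K-1}\bigl(g_i(\lambda i+\mu)-g_i(\lambda i+\mu-\lambda)\bigr).$$
The Fourier transform in $\mu$ is $(1-e^{-\sqrt{-1}\lambda\xi})\sum_i\hat g_i(\xi)e^{\sqrt{-1}\,i\lambda\xi}$.
The first factor is $O(\min(1,|\xi|))$. The terms of the sum are orthogonal on every $\lambda$-interval of
length $2\pi/|\xi|$. So
$$\int_1^2\!\!\int_\R H^2\,d\mu\,d\lambda\lesssim\int\min(1,\xi^2)\bigl(1+|\xi|^{-1}\bigr)\sum_i|\hat g_i(\xi)|^2\,d\xi
\lesssim K^2 .$$
The density of $\mu$ is $1/K$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:three}
For infinitely many $n$ there is a generic $f\in\PL(3,n)$ with $V(f)\lesssim n^{6/7}\log^{5/2}n$.
\end{theorem}
\begin{proof}
Take convex polygons about the origin in complementary planes of $\R^4$, with edges $X_0,\dots,X_K$ and
$Y_0,\dots,Y_K$. The facets of their convex hull are the tetrahedra $X_p*Y_q$. The Schlegel diagram in
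$P=X_0*Y_0$ triangulates $P$. We refine it so that each $X_p*Y_q$ with $p,q\ge1$ contains an edge whose
link is an independent random zigzag.

Use homogeneous coordinates, so that each edge is a sector in a $2$-dimensional vector space. For $p\ge1$ choose
coordinates in which $X_p$ has ends $x_0=-(1,K+1)$ and $x_K=(1,K)$, and subdivide it at $x_i=(1,i)$, $0<i<K$.
For $q\ge1$ choose coordinates in which $Y_q$ has ends $(1,0)$ and $(1,R)$, and subdivide it at $y_j=(1,j)$.
Triangulate every tetrahedron as the join of its two edges, so subdivided.

Fix $p,q\ge1$. The cells of $X_p*Y_q$ are $C_{ij}=[x_i,x_{i+1}]*[y_j,y_{j+1}]$. Let $T^+$ be the union of the cells with
$j\ge j_i$, and $T^-$ the union of the others. Each is bounded by $O(K)$ triangles, and the zigzag $A$ lies in
$\partial T^+$. The plane of a triangle $[x_i,x_{i+1}]*y_j$ separates the cells with second index $<j$ from the rest, and
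similarly for $x_i*[y_j,y_{j+1}]$ and the first index. Since $j_i$ increases with $i$, the cell $C_{0,R-1}$ is on the
inner side of every triangle of $\partial T^+$, and $C_{K-1,0}$ is on the inner side of every triangle of $\partial T^-$.
So $T^\pm$ is a ball, and is the cone on its boundary from any interior point of the corresponding cell.
Retriangulate $T^-$ as such a cone.

For $T^+$, let $\Pi:\R^2\oplus\R^2\to\R^2$ be $(s,t)\mapsto(s,\mu s+\lambda t)$ on the span of $X_p$ and the identity on
the span of $Y_q$. By \eqref{eq:interlace},
\begin{equation}\label{eq:turn}
\det(\Pi a,\Pi a')>0\quad\text{for every oriented edge $[a,a']$ of $A$.}
\end{equation}
The same holds for the edges of the closed path $x_0,x_1,y_R,x_0$. So $\Pi x_0,\Pi x_1,\Pi y_R$ positively span
$\R^2$, and the projective line $\ker\Pi$ meets the interior of $C_{0,R-1}$. Take two points $b',b''$ on this line inside that cell.
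The simple closed path $A$ cuts $\partial T^+$ into discs $D'$ and $D''$. Consider the simplicial ball
$$(b'*D')\cup(b''*D'')\cup([b',b'']*A).$$
The tetrahedra of the two cones are positively oriented. By \eqref{eq:turn} the remaining ones all have the same
orientation, which we make positive by exchanging the positions of $b'$ and $b''$ if necessary. The ball then maps to $T^+$
by the identity on the boundary and positively on each tetrahedron, so by the usual degree argument it triangulates $T^+$.
Finally subdivide $[b',b'']$ into a path $B$ with $\lceil\sqrt K\rceil$ edges.

None of this changes the boundary of $X_p*Y_q$, so we obtain a triangulation of $P$ with $n\asymp K^{7/2}$ tetrahedra.
Perturb the interior vertices and give them generic positive heights. The result is a generic function with
$$S=\sum_{p,q=1}^K\pm A_{pq}*B_{pq}+\bigl(O(K^3)\text{ other facets}\bigr).$$
By \eqref{eq:join},
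$$\|S\|\lesssim K^3+\sqrt K\max_{|u|,|w|\le1}\sum_{p,q}|A_{pq}(u,w)| .$$
Write $A_{pq}(u,w)=\langle u,N_{pq}w\rangle$, with matrices indexed by the $O(K^2)$ vertices on the two polygons.
Each $N_{pq}$ has norm at most $2$ and each vertex is on at most $2K$ zigzags, so $\sigma^2\le8K$.
By Lemmas~\ref{lem:sampling} and~\ref{lem:zigzag} the maximum has expectation $O(K^{5/2}\sqrt{\log K})$.
Hence for some choice of zigzags $\|S\|\lesssim K^3\sqrt{\log K}$, and Theorem~\ref{thm:compare} completes the proof.
\end{proof}

\section{Dimension four}

In the last proof only one factor of each join $A*B$ cancels. One more dimension lets both factors cancel.
The paths will come from sorting a planar set in many directions.

Let $K$ be large, let $L=\log K$, and let $\theta_q=(\cos\frac{\pi q}K,\sin\frac{\pi q}K)$ for $1\le q\le K$. Let $\D$ be the
unit disc. We start with a discrete form of the classical $L^2$ estimate for the Radon transform.

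\begin{lemma}\label{lem:ridge}
Let $H_q:\R\to\R$ be compactly supported Lipschitz functions, and let $h_q=H_q'$. Then $G(x)=\sum_qh_q(\theta_q\cdot x)$ satisfies
$$\int_\D G^2\lesssim\sum_q\bigl(\|h_q\|_2^2+K^2\|H_q\|_2^2\bigr).$$
\end{lemma}
\begin{proof}
Fix a Schwartz function $\chi$ with $\chi\ge1$ on $\D$ and $\hat\chi$ supported in $\D$. Put
$I_q(\zeta)=\{\xi\in\R:|\zeta-\xi\theta_q|\le1\}$ and $\omega(\xi)=1+K^2/\xi^2$. Then
$|\widehat{\chi G}(\zeta)|\lesssim\sum_q\int_{I_q(\zeta)}|\hat h_q|$. With $r=1+|\zeta|$, only $O(1+K/r)$ of the intervals
$I_q(\zeta)$ are nonempty, and on them $\omega\ge1+K^2/r^2$. Hence $\sum_q\int_{I_q(\zeta)}\omega^{-1}\lesssim1$, and
Cauchy--Schwarz gives $|\widehat{\chi G}(\zeta)|^2\lesssim\sum_q\int_{I_q(\zeta)}\omega|\hat h_q|^2$.
Integrate over $\zeta$ and use Plancherel's theorem.
\end{proof}

\begin{lemma}[Sorted paths]\label{lem:paths}
There is a set $X$ of $K$ points in the plane, on which each function $x\mapsto\theta_q\cdot x$ is injective, with
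the following property. If $A_q$ is the path through $X$ in increasing order of $\theta_q\cdot x$, then
$$\sum_{q=1}^KA_q(u,w)^2\lesssim K^2L^{13}\qquad\text{for all }u,w:X\to[-1,1].$$
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_K$ be the projections to $\D$ of independent uniform points on the unit sphere. By Archimedes'
theorem each $\theta_q\cdot x_a$ is uniform on $[-1,1]$. The density of $x_a$ is $(2\pi)^{-1}(1-|x|^2)^{-1/2}$.
The annulus $1-|x|^2<K^{-4}$ has probability $K^{-2}$, and off this annulus the square of the density has
integral $O(L)$. So by Cauchy--Schwarz, for bounded $G$ and $r>0$,
\begin{gather}
\E|G(x_1)|\lesssim L^{1/2}\|G\|_{L^2(\D)}+K^{-2}\|G\|_\infty,\label{eq:density}\\
\PP(|x_1-x_2|\le r)\lesssim Lr^2+K^{-2}.\label{eq:close}
\end{gather}

For an array $T(q,a,b)$ put
$$\|T\|_*=\max_{|u|,|w|\le1}\Bigl(\sum_q\Bigl(\sum_{a,b}T(q,a,b)u_aw_b\Bigr)^2\Bigr)^{1/2}.$$
Let $s_q(a,b)$ be the sign of $\theta_q\cdot(x_b-x_a)$, and let $r_q(a,b)$ be the number of points strictly between
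$x_a$ and $x_b$ on $A_q$. Put $T_\rho(q,a,b)=s_q(a,b)\rho^{r_q(a,b)}$, with $0^0=1$. It suffices to show
$\E\|T_0\|_*\lesssim KL^{13/2}$. We will prove
\begin{equation}\label{eq:rho}
\E\|T_\rho\|_*\lesssim\rho^{-2}KL^{5/2}\qquad(0<\rho\le\tfrac12)
\end{equation}
and then extrapolate to $\rho=0$.

\smallskip\noindent{\em Step 1: decoupling.}
Put each index independently into $I$, $J$ or $Z$ with probabilities $\rho/2$, $\rho/2$ and $1-\rho$. The numbers
$\theta_q\cdot x_z$ for $z\in Z$ cut $[-1,1]$ into intervals, which we call {\em $q$-gaps}. Let $T'(q,a,b)=s_q(a,b)$ if $a\in I$,
$b\in J$, and $x_a,x_b$ project to the same $q$-gap; otherwise let it be $0$. The average of $T'$ over partitions
is $\frac14\rho^2T_\rho$. Always $\|T'\|_*\le K^{5/2}$, and $|Z|\ge K/4$ except with exponentially small probability.
So we fix a partition with $|Z|\ge K/4$ and show $\E\|T'\|_*\lesssim KL^{5/2}$.

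On $[0,1]^2$ the function $k(s,t)=\frac12\operatorname{sign}(t-s)+s+t-1$ satisfies
$$k(s,t)-k(t,s)=\operatorname{sign}(t-s),\qquad\int_0^1k(s,t)\,dt=0 .$$
Transport $k$ to each $q$-gap by an increasing affine change of variable. Call the result $k_q(s,t)$, with $k_q=0$ unless
$s$ and $t$ lie in the same gap. For $b\in J$ define the matrix
$$N_b=\bigl(k_q(\theta_q\cdot x_a,\theta_q\cdot x_b)\bigr)_{1\le q\le K,\ a\in I}.$$
Then $T'$ is the difference of the array $N_b(q,a)$ and a similar array with the roles of $I$ and $J$ exchanged.
By symmetry we need only bound the norm of the first, which is
\begin{equation}\label{eq:sup}
\max_{\|c\|_2\le1,\ |u|\le1}\ \sum_{b\in J}|\langle c,N_bu\rangle| .
\end{equation}

\smallskip\noindent{\em Step 2: conditioning.}
We use Chernoff's bound in the following form: a sum $W$ of independent variables with values in $[0,B]$ exceeds $2\E W+Bt$ with
probability at most $e^{-t}$. Put $\delta=CL/K$ with $C$ a large constant. Let $e_q(x,y)$ be the indicator of
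$|\theta_q\cdot(x-y)|\le\delta$, and put $\nu=\sum_qe_q$ and $g_q=e_q\nu$.

We have $\nu(x,y)\lesssim\min(K,L/|x-y|)$. By \eqref{eq:close}, $\PP(\nu(x_1,x_2)>s)\lesssim L^3s^{-2}+K^{-2}$,
and so $\E\nu(x_1,x_2)^2\lesssim L^4$. As $\sum g_q=\nu^2$, rotational symmetry gives $\E g_q(x_1,x_2)\lesssim L^4/K$.
Also $\bar g_q(x):=\E g_q(x,x_1)\le K\delta$ for every $x$. By Chernoff's bound and a union bound over directions and
a grid of intervals, the following hold for all $q$ with probability $1-O(K^{-3})$:
\begin{enumerate}
\item every $q$-gap has length at most $\delta$;
\item every interval of length $2\delta$ contains $\theta_q\cdot x_a$ for only $O(L)$ indices $a\in I$; and
\item $\sum_{a\in I}\bar g_q(x_a)\lesssim L^4$.
\end{enumerate}
Since \eqref{eq:sup} is always $O(K^{5/2})$, we may fix points indexed by $I\cup Z$ with these properties.
The $N_b$ are now independent, and we estimate the two terms in Lemma~\ref{lem:sampling}.

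\smallskip\noindent{\em Step 3: the mean.}
Fix $c$ and $u$. Then $\langle c,N_bu\rangle=G(x_b)$, where $G$ is as in Lemma~\ref{lem:ridge} with
$h_q(t)=c_q\sum_{a\in I}u_ak_q(\theta_q\cdot x_a,t)$. By (1) and (2), $|h_q|\lesssim L|c_q|$. Since $h_q$ has mean zero on each gap,
it has a primitive $H_q$ supported in $[-1,1]$ with $|H_q|\lesssim\delta L|c_q|$. So $\|G\|_{L^2(\D)}\lesssim L^2$ and
$\|G\|_\infty\lesssim L\sqrt K$, and \eqref{eq:density} gives $\E|\langle c,N_bu\rangle|\lesssim L^{5/2}$.

\smallskip\noindent{\em Step 4: the variance.}
The variables $\sum_{a\in I}g_q(x_a,x_b)$, for $b\in J$, are independent. They are $O(KL)$ by (2), and have mean $O(L^4)$ by (3).
So with probability $1-O(K^{-3})$, for all $q$ their sum is $O(KL^4)$, and (2) also holds with $J$ in place of $I$.
By (1), $|N_b(q,a)|\lesssim e_q(x_a,x_b)$. On this event, therefore, the absolute row sums of $\sum N_bN_b^T$ are $O(KL^4)$ and
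those of $\sum N_b^TN_b$ are $O(KL^2)$. Off this event $\sigma\lesssim K^{3/2}$. Thus $\E\sigma\lesssim\sqrt KL^2$.

Lemma~\ref{lem:sampling} with $\alpha=1$ and $\beta=\sqrt K$ now bounds the expectation of \eqref{eq:sup} by $O(KL^{5/2})$.
This proves \eqref{eq:rho}.

\smallskip\noindent{\em Step 5: extrapolation.}
The array $T_\rho$ is a polynomial in $\rho$ whose coefficients have norm at most $2K^{3/2}$. Truncating it at degree
$M=\lceil\log_2K\rceil$ changes it by $O(\sqrt K)$ for $\rho\le\frac12$. Map $[-1,1]$ affinely onto $[M^{-2},\frac12]$, and let
$\rho_0,\dots,\rho_M$ be the images of the extreme points of the Chebyshev polynomial $\mathsf T_M$. Lagrange interpolation gives
$F(0)=\sum\gamma_iF(\rho_i)$ for every polynomial $F$ of degree at most $M$. The $\gamma_i$ alternate in sign, so
$\sum|\gamma_i|=\mathsf T_M(1+O(M^{-2}))=O(1)$. By \eqref{eq:rho},
$\E\|T_0\|_*\lesssim M^4KL^{5/2}\lesssim KL^{13/2}$.
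\end{proof}

We now put $K$ small copies of $X$ on the Veronese surface. This is the classical embedding of the plane in $\R^5$ for
which any two points span an edge of the convex hull (see e.g.\ \cite{KW}). Indices of the paths $A_q$ are read modulo $K$.

\begin{lemma}[The polytope]\label{lem:polytope}
There is a simplicial $5$-polytope whose vertices include disjoint copies $X_1,\dots,X_K$ of $X$ and points
$o^\pm_{pq}$ for $p<q$, and whose boundary is
$$S=\sum_{p<q}\bigl(\pm A_{pq}*A_{qp}*o^+_{pq}\pm A_{pq}*A_{qp}*o^-_{pq}\bigr)+\bigl(O(K^3)\text{ other facets}\bigr).$$
Here $A_{pq}$ is the copy of $A_{p+q}$ in $X_p$.
\end{lemma}
\begin{proof}
Think of $\R^5$ as the set of linear functionals on polynomials of degree at most $2$ in the plane that take the value $1$ on
the constant $1$. Affine functions on $\R^5$ are then such polynomials. Write $\hat x\in\R^5$ for evaluation at $x\in\R^2$.

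The line through the points at angles $2\pi p/K$ and $2\pi q/K$ on the unit circle is perpendicular to $\theta_{p+q}$.
Perturb these $K$ points to $c_1,\dots,c_K$, with no three on a line and no six on a conic. For $p<q$ choose affine coordinates
$(t,y)$ in which $c_p=(0,0)$ and $c_q=(1,0)$. If the perturbation is small, the linear part $a\mapsto a_y$ of $y$ sorts $X$ in the order
$A_{p+q}$ or its reverse. For small $\eta>0$, let $X_p$ be the image of $c_p+\eta^4X$ in $\R^5$, and define
$$o^\pm_{pq}(F)=\tfrac12\bigl(F(c_p)+F(c_q)\bigr)\pm\eta\,[t^2]F+\eta^6\,[y^2]F,$$
where brackets denote coefficients. Let $Q$ be the convex hull of all these points.

Fix $p<q$, and consider the polynomials
$$F=y^2+\eta^4y\bigl(\alpha_0(1-t)+\alpha_1t\bigr)+\eta^8\bigl(\beta_0(1-t)+\beta_1t\bigr)+\eta^5\gamma\,t(t-1).$$
For $a,b\in X$ we have
\begin{align*}
\eta^{-8}F(c_p+\eta^4a)&=a_y^2+\alpha_0a_y+\beta_0+o(1),\\
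\eta^{-8}F(c_q+\eta^4b)&=b_y^2+\alpha_1b_y+\beta_1+o(1),\\
\eta^{-6}o^\pm_{pq}(F)&=1\pm\gamma+o(1).
\end{align*}
Each error is an affine function of the five parameters, whose coefficients tend to $0$ as $\eta\to0$ with $K$ fixed.
Let $[a,a']$ and $[b,b']$ be edges of $A_{p+q}$, and choose a sign. Ask that $F$ vanish at the copies of $a,a'$ in $X_p$, at the copies of
$b,b'$ in $X_q$, and at $o^\pm_{pq}$. These five linear equations converge to a nonsingular system. So for small $\eta$ the five points
are affinely independent, and there is a unique solution. In the limit the two quadratics above have roots $a_y,a'_y$ and $b_y,b'_y$,
and $\gamma=\mp1$.

Since the roots are consecutive, $F$ is positive on the rest of $X_p\cup X_q$. It is also positive on $o^\mp_{pq}$.
Every other point tends to some $\hat c_r$ with $r\ne p,q$, or to some $\frac12(\hat c_r+\hat c_s)$ with $\{r,s\}\ne\{p,q\}$, and
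$\lim F=y^2$ is positive there. So our five points span a facet of $Q$. Perturb all the points into general position, by less
than $\eta$ and so little that these facets survive. Now $Q$ is simplicial, and we have found
$2\binom K2(K-1)^2=K^4-O(K^3)$ of its facets. They form the balls $A_{pq}*A_{qp}*o^\pm_{pq}$, each of which is coherently oriented in $S$.

We count the other facets without finding them. The Dehn--Sommerville relations for a simplicial $5$-polytope give
$f_4=2f_1-6f_0+12\le2f_1$, where $f_i$ is the number of $i$-faces. In particular the simplicial polytope
$Q_0=\operatorname{conv}(\hat c_1,\dots,\hat c_K)$ has at most $K^2$ facets. A limit of supporting hyperplanes of $Q$ supports $Q_0$.
So for small $\eta$, the limiting positions of the two ends of any edge of $Q$ lie in a common facet of $Q_0$. Such a facet contains the limits
of five of the $X_p$ and twenty of the $o^\pm_{pq}$. Hence only $O(K^3)$ edges of $Q$ end at some $o^\pm_{pq}$. There are at most $K^4/2$
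other edges, so $Q$ has at most $K^4+O(K^3)$ facets in all.
\end{proof}

\begin{theorem}\label{thm:four}
Let $d\ge4$. For infinitely many $n$ there is a generic $f\in\PL(d,n)$, concave on its support, with
$$V(f)\lesssim n^{3/4}\log^{15}n .$$
For $d=4$ the exponent $3/4$ is optimal.
\end{theorem}
\begin{proof}
The sphere $S$ of Lemma~\ref{lem:polytope} has $\asymp K^4$ facets. By \eqref{eq:join}, the inequality $|st|\le s^2+t^2$, and
Lemma~\ref{lem:paths},
$$\|S\|\lesssim K^3+\sum_p\ \max_{|u|,|w|\le1}\ \sum_{q\ne p}A_{pq}(u,w)^2\lesssim K^3L^{13}.$$
Take a bipyramid $d-4$ times. This changes the number of facets by a constant factor, and by \eqref{eq:join} it increases $\|S\|$ by at most
a constant factor.

Choose a point just beyond one facet $P$ of the resulting polytope. Send it to vertical infinity by a projective map which takes the
hyperplane through it parallel to $P$ to infinity. The polytope becomes the region between $P$ and the graph of a concave function $f$,
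which we make generic by moving its interior vertices slightly. The bound follows from Theorem~\ref{thm:compare}, and optimality for
$d=4$ from Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The first paragraph of the proof of Theorem~\ref{thm:compare} shows that $\|S\|$ is comparable to the largest degree of a simplicial map from
$S$ to the boundary of a $(d+1)$-simplex. So every simplicial $4$-sphere with $m$ facets has such a map of degree
$\gtrsim m^{3/4}$, and this is sharp up to logarithms even for boundaries of convex polytopes.
\end{remark}

For $d=3$ the worst exponent lies between $3/4$ and $6/7$. For $d\ge5$ it lies between $\frac12+\frac1{2\lceil d/2\rceil}$ and $3/4$.

\begin{question}
Is the exponent in Theorem~\ref{thm:lower} sharp for generic functions in every dimension?
\end{question}

\end{document}
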